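# SHARP RATES FOR INFORMATION COMPOSITION AT EVERY FINITE SOURCE, WITH RANDOMIZED ENCODERS AND QUANTUM LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each view of a finite source passes through its own encoder, and the outputs are pooled to predict a label. For deterministic encoders and classical labels, a failure depth $d$ is known to determine how the local information losses control the joint loss. The rate under source uncertainty was known to be sharp for one eight-atom source. We determine it for every finite source, and we allow randomized encoders and quantum labels of any finite dimension. At finite positive depth it is
$$\min\{u^{1-2^{-d}},\ \tau^{-1/(2^d-1)}u\}+e\log(1/e),$$
where $u$ bounds the local loss, $\tau$ is a relative posterior floor, and $e$ is a total-variation radius. The upper bound follows from a stronger inequality that separates reweighting of the support from mass placed outside it. At depth two or more and zero local loss, reweighting has only a quadratic cost. For two views we obtain the complete Hellinger modulus, which contains a new term governed by depth $d-1$. We also settle the open question of the optimal size of a certificate computed from $n$ unlabeled samples. It is $\log n/n$ at every finite depth $d\ge2$, and $n^{-1/2}$ at depth one for two views and no floor.

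## 1 INTRODUCTION

Consider several encoders, each of which has been checked on its own view and found to lose little information about a label. A predictor receives all their outputs. Its additional Bayes log loss is the joint information loss, which none of the separate checks measures. We want the best bound on this loss when the source law is known only approximately.

The manuscript *Sharp Rates for Information Composition under Source Uncertainty* (Anonymous), cited below as SR, solves the problem for a known source, deterministic encoders and classical labels. Its main theorem gives the exponent $1-2^{-d}$. Under source uncertainty it gives a general upper bound and a matching lower bound for one example.

We extend the classification to the full three-parameter rate of every system. The encoders may be randomized, and the label may be a quantum system whose dimension does not enter the constants. The source term is either $e\log(1/e)$ or $e$, according to a condition on the support. Finite positive depth always forces the first alternative.

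Total variation treats two different errors alike: changing the masses of existing atoms, and creating new atoms. After $n$ samples the first error has order $n^{-1/2}$, while the unseen mass has order $1/n$. Our upper bound charges the two separately. At finite depth two or more, this improves the sample certificate from order $\log n/\sqrt n$ to the optimal order $\log n/n$.

## 2 RELATED WORK AND PRECISE COMPARISON

SR is the closest work.

| Question | SR | This paper |
|---|---|---|
| Exponent and floor modulus at a fixed source | Deterministic encoders, classical labels (Theorems 1, 4) | Randomized encoders, quantum labels |
| Sharp total-variation modulus | One eight-atom source (Theorem 6) | Every source of positive depth |
| Reweighting by $r$, with $u=0$ and $d\ge2$ | $O(r\log(1/r))$ (Theorem 7) | $O(r^2)$ |
| Hellinger modulus | Not treated | Sharp for every two-view system of positive depth |
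| Sample certificates | Lower bound for one source, achievability open (Appendix H) | Matching upper and lower bounds |

We take three ideas from SR: the anchored chain of zero sets, the monomial witness built on that chain, and the use of a rare label on new atoms. The upper proof is different. SR subtracts a maximal kernel minorant from each scalar posterior and then sums over labels, a decomposition that noncommuting states do not have. We use linear-programming duals, which remain valid as matrix inequalities.

The quantum statement does not follow by measuring the label. Two equiprobable pure states at a small angle $\vartheta$ have Holevo information of order $\vartheta^2\log(1/\vartheta)$, whereas a measurement extracts $O(\vartheta^2)$. Two known tools let us avoid this logarithm. One is the comparison of relative entropy with the Bogoliubov–Kubo–Mori form, which Gao & Rouzé (2022) use to prove linear entropy inequalities with quantum side information. The other is the metric property of the quantum Jensen–Shannon divergence (Virosztek, 2021; Sra, 2021).

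Exact implications between information quantities need not have linear relaxations (Kaced & Romashchenko, 2013; Kenig & Suciu, 2022). Iterated square roots are familiar from conic error bounds (Sturm, 2000). Our contamination witnesses are independent of each single view, the condition called perfect sample privacy by Rassouli et al. (2020). The passage from a Hellinger modulus to a statistical rate is classical (Donoho & Liu, 1991). Our contribution there is to evaluate the modulus.

## 3 MODEL AND THE ANCHORED FAILURE DEPTH

Let $X=(X_1,\dots,X_v)$ take values in the finite product $\Omega=\prod_i\mathcal X_i$. Its nominal law $\mu$ has support $S$. We assume $v\ge2$, $|\mathcal X_i|\ge2$, and that every letter has positive nominal probability. Constant views can be deleted, and with one view the two losses below coincide.

The encoders are finite channels $W_i(z_i\mid x_i)$, applied independently, so $W(z\mid x)=\prod_iW_i(z_i\mid x_i)$. A **task** is a family of density matrices $(\rho_x)_{x\in\Omega}$ on a finite-dimensional system $Y$. Diagonal families are the classical tasks. For $w\in\mathbb R^\Omega$, write $\rho[w]=\sum_xw_x\rho_x$. A task has **floor** $\tau$ under a law $\nu$ if $\rho_x\succeq\tau\rho[\nu]$ whenever $\nu_x>0$.

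A **row** is a triple $\ell=(i,x_i,z_i)$ with $W_i(z_i\mid x_i)>0$. Define vectors on $\Omega$ by
$$p^\nu_\ell=\nu(\cdot\mid X_i=x_i),\qquad c^\nu_\ell=\nu(\cdot\mid Z_i=z_i),\qquad a^\nu_\ell=p^\nu_\ell-c^\nu_\ell .$$
We omit the superscript when $\nu=\mu$. With $D$ denoting quantum relative entropy in nats, the local and joint losses are
$$\begin{aligned}\delta_\nu&=\sum_iI(Y;X_i\mid Z_i)=\sum_\ell P_\nu(x_i,z_i)\,D(\rho[p^\nu_\ell]\,\|\,\rho[c^\nu_\ell]),\\ \Delta_\nu&=I(Y;X\mid Z)=\sum_{x,z}\nu_xW(z\mid x)\,D(\rho_x\,\|\,\rho[\nu(\cdot\mid z)]).\end{aligned}\tag{1}$$

The supports of $p_\ell$ and $c_\ell$ are the **fine cell** $D_\ell$ and the **coarse cell** $C_\ell$. Let $\Omega_z=\{x\in\Omega:W(z\mid x)>0\}$, which is a product set. The nonempty sets $J_z=\Omega_z\cap S$ are the **joint cells**. For randomized encoders, coarse cells of one view may overlap, and so may joint cells. As in SR, we exclude the vacuous case in which every joint cell is a singleton. A **hole** is a point of $\Omega_z\setminus S$ for some $z$ with $J_z\neq\emptyset$.

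A set $T\subseteq S$ **retains** the rows with $C_\ell\subseteq T$. Let $\ker A_T$ consist of the functions $f$ on $T$, extended by zero, with $a_\ell\cdot f=0$ for every retained row. For a joint cell $J$, put $T_0=S$ and
$$T_{k+1}=\{x\in T_k:\ q_x=0\text{ for all }q\in\ker A_{T_k}\text{ with }q\ge0,\ q|_J=0\}.\tag{2}$$
Every $T_k$ contains $J$. Let $d_J$ be the least $k$ for which some function in $\ker A_{T_k}$ is nonconstant on $J$, with $d_J=\infty$ if there is none. The **depth** is $d=\min_Jd_J$.

For deterministic encoders this is the depth of SR, by the argument in its Appendix B. Up to its first nonexact state, (2) is a path in the state graph of SR. Conversely, a path that fails at $J$ contains the chain (2) term by term, as one sees by restricting its edge witnesses.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\mu$ and the encoders. We always take $0\le u\le1$ and $0\le\tau\le1/2$.

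## 4 THE SHARP RATE AT EVERY SOURCE

Let $R^{\rm TV}_\tau(u,e)$ be the supremum of $\Delta_\nu$ over laws with $\mathrm{TV}(\nu,\mu)\le e$ and tasks with floor $\tau$ and $\delta_\nu\le u$. For $1\le k<\infty$ define
$$\Phi_k(u,\tau)=\min\{u^{1-2^{-k}},\ \tau^{-1/(2^k-1)}u\},\qquad \Phi_\infty(u,\tau)=u,$$
omitting the second entry of the minimum at $\tau=0$. Put $E(e)=e\log(1/e)$ if the system has a hole, and $E(e)=e$ otherwise.

**Theorem 1 (classification under source uncertainty).** If $d=0$, some binary task has $\delta_\mu=0<\Delta_\mu$. If $1\le d\le\infty$, there is $e_0>0$ such that
$$R^{\rm TV}_\tau(u,e)\asymp\Phi_d(u,\tau)+E(e)\tag{3}$$
uniformly in $u$, $\tau$ and $0\le e\le e_0$. Classical binary tasks attain this order. Every system with $1\le d<\infty$ has a hole, so its source term is $e\log(1/e)$.

The case $e=0$ extends Theorems 1 and 4 of SR to randomized encoders and quantum labels. Theorem 6 of SR is the classical case of (3) for one source.

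Appendix B gives the witnesses for $\Phi_d$. For the source term, we mix $\mu$ with the product of its marginals. No single view can detect which component was drawn, but a hole identifies it. Appendix C gives this construction and shows that a system of positive depth without holes has infinite depth. The upper bound is a consequence of the next theorem.

## 5 REWEIGHTING, NEW ATOMS, AND THE HELLINGER MODULUS

For $r>0$ define
$$\Psi_d(u,\tau,r)=\begin{cases}\min\{r,\ r^2/\tau\},&d=1,\\ r\,\Phi_{d-1}(u/r,\tau/r),&2\le d<\infty,\\ 0,&d=\infty,\end{cases}$$
and put $\Psi_d=0$ at $r=0$. Here the formula for $\Phi_{d-1}$ is used for all nonnegative arguments.

**Theorem 2 (separate costs for the two source errors).** Let $d\ge1$ and $0\le\eta\le r\le\frac12\min_{x\in S}\mu_x$. Suppose $\mathrm{TV}(\nu,\mu)\le r$ and $\nu(\Omega\setminus S)\le\eta$. Every task with floor $\tau$ and $\delta_\nu\le u$ satisfies
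$$\Delta_\nu\le C\big[\Phi_d(u,\tau)+\Psi_d(u,\tau,r)+r^2+E(\eta)\big].\tag{4}$$

The weighted arithmetic–geometric mean inequality gives $\Psi_d\le u+r\le\Phi_d+r$. Taking $r=\eta=e$ therefore proves the upper half of (3).

Appendix A proves Theorem 2. Each step of (2) has a dual linear inequality. Testing it against a measurement effect gives a scalar recursion for the mass on $T_k$. Since the effect is arbitrary, the solution of the recursion is a matrix inequality with a remainder of small trace. The Jensen–Shannon metric then removes that remainder at a cost proportional to its trace.

Write $\mathsf H^2(\nu,\mu)=\sum_x(\sqrt{\nu_x}-\sqrt{\mu_x})^2$. Define $R^{\rm H}_\tau(u,\varepsilon)$ as before, using the constraint $\mathsf H^2(\nu,\mu)\le\varepsilon$.

**Theorem 3 (Hellinger modulus).** Let $d\ge1$. Uniformly in $u$, $\tau$ and sufficiently small $\varepsilon$,
$$c\big[\Phi_d(u,\tau)+E(\varepsilon)\big]\le R^{\rm H}_\tau(u,\varepsilon)\le C\big[\Phi_d(u,\tau)+\Psi_d(u,\tau,\sqrt\varepsilon)+E(\varepsilon)\big].\tag{5}$$
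In particular, $R^{\rm H}_\tau(0,\varepsilon)\asymp E(\varepsilon)$ whenever $d\ge2$. For every two-view system the upper bound is the exact order, and classical binary tasks attain it.

The upper bound is (4) with $r=\sqrt\varepsilon$ and $\eta=\varepsilon$. The lower bound in (5) follows from (3) and $\mathsf H^2\le2\,\mathrm{TV}$. Appendix D attains $\Psi_d$ for two views. It reweights the source so that every row lost at the first step of (2) holds exactly, which explains the appearance of depth $d-1$.

The eight-atom source of SR has two views and depth two, so its Hellinger modulus has order
$$\min\{u^{3/4},\tau^{-1/3}u\}+\min\{u^{1/2}\varepsilon^{1/4},\ u\sqrt\varepsilon/\tau\}+\varepsilon\log(1/\varepsilon).$$
At $\tau=0$ and $u=\varepsilon^{5/4}$, the middle term dominates and equals $\varepsilon^{7/8}$. Theorem 7 of SR gives $O(\varepsilon^{1/2}\log(1/\varepsilon))$ on this ball.

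Some restriction on the number of views is necessary in the last assertion of Theorem 3.

**Proposition 4 (more views can remove the middle term).** There is a six-atom, five-view system with $d=1$ and $R^{\rm H}_\tau(0,\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$.

Appendix E constructs it. Every two-view system of depth one instead has $R^{\rm H}_0(0,\varepsilon)\asymp\sqrt\varepsilon$.

## 6 OPTIMAL SAMPLE CERTIFICATES

Let $F_\tau(\nu)$ be the supremum of $\Delta_\nu$ over tasks with floor $\tau$ and $\delta_\nu=0$. Fix $0<\beta<1/2$. A statistic $U_n$ of $n$ independent raw samples is a **valid certificate** if $P_\nu\{U_n\ge F_\tau(\nu)\}\ge1-\beta$ for every law $\nu$ on $\Omega$.

**Theorem 5 (optimal certificate size).** Define $\gamma_n$ by the following table.

| Nominal system | $\gamma_n$ |
|---|---|
| $2\le d<\infty$, or $d=\infty$ with a hole | $\log n/n$ |
| $d=\infty$ without a hole | $1/n$ |
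| $d=1$, two views | $\min\{n^{-1/2},1/(n\tau)\}+\log n/n$ |

There is a valid certificate, constructed without knowledge of $\mu$ or $d$, with $P_\mu\{U_n\le C\gamma_n\}\ge1-\beta$ for all large $n$. Every valid certificate has $P_\mu\{U_n\ge c\gamma_n\}\ge1-2\beta$ for all large $n$. Here the constants also depend on $\beta$. Both statements remain true if only classical tasks are allowed.

The first row answers the achievability question in Appendix H of SR. Proposition 8 of SR shows that depth cannot be estimated uniformly. Our certificate does not estimate it, but maximizes $F_\tau$ over a Hellinger confidence ball. Appendix F gives the proof.

## 7 LIMITATIONS

All rates are determined up to source-dependent constants, and the lower bounds do not cover floors tending to one. For three or more views at finite depth, the two sides of (5) can differ. Proposition 4 shows that depth alone does not determine the Hellinger modulus. We give no efficient algorithm for evaluating the certificate. The views and encoder outputs are classical throughout.

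## AI ASSISTANCE STATEMENT

An AI system developed and wrote this paper. No result relies on numerical computation. The proofs have not been independently verified.

## REFERENCES

Anonymous. Sharp rates for information composition under source uncertainty. Author review draft. Cited as SR.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

Li Gao and Cambyse Rouzé. Complete entropic inequalities for quantum Markov chains. *Archive for Rational Mechanics and Analysis*, 245, 2022. arXiv:2102.04146.

Tarik Kaced and Andrei Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 59(11), 2013. arXiv:1207.5742.

Batya Kenig and Dan Suciu. Integrity constraints revisited: From exact to approximate implication. *Logical Methods in Computer Science*, 18(1), 2022. arXiv:1812.09987.

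Borzoo Rassouli, Fernando E. Rosas, and Deniz Gündüz. Data disclosure under perfect sample privacy. *IEEE Transactions on Information Forensics and Security*, 15, 2020. arXiv:1904.01711.

Suvrit Sra. Metrics induced by Jensen–Shannon and related divergences on positive definite matrices. *Linear Algebra and its Applications*, 616, 2021.

Jos F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

Dániel Virosztek. The metric property of the quantum Jensen–Shannon divergence. *Advances in Mathematics*, 380, 2021. arXiv:1910.10447.

## A PROOF OF THE UPPER BOUND

We may assume that every $\rho_x$ is positive definite. Mixing all states with the same small amount of the maximally mixed state preserves the floor and does not increase $\delta_\nu$, and $\Delta_\nu$ is continuous. By taking limits in (4), we may also assume $u,\eta,r>0$.

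### A.1 MATRIX ESTIMATES

For $\sigma\succ0$ and Hermitian $H$, let
$$\Gamma_\sigma(H)=\int_0^\infty\operatorname{tr}\big[H(\sigma+s)^{-1}H(\sigma+s)^{-1}\big]\,ds .$$
This positive quadratic form in $H$ is the Hessian of $\operatorname{tr}\sigma\log\sigma$. In an eigenbasis of $\sigma$ it equals $\sum_{j,k}|H_{jk}|^2/L(\sigma_j,\sigma_k)$. The logarithmic mean $L$ lies between the geometric and arithmetic means.

We use Theorem 1 of Virosztek (2021): on positive semidefinite matrices of any fixed size, with no trace normalization, the square root of
$$\mathrm{JS}(F,G)=\tfrac12\operatorname{tr}F\log F+\tfrac12\operatorname{tr}G\log G-\operatorname{tr}\tfrac{F+G}2\log\tfrac{F+G}2$$
is a metric. Parts (a) and (b) of the next lemma are comparisons of the kind used by Gao & Rouzé (2022).

**Lemma A.1.**

(a) If $\sigma\preceq K\sigma'$, then $\Gamma_{\sigma'}\le K\Gamma_\sigma$.

(b) For density matrices, $\frac12\Gamma_{\rho+\sigma}(\rho-\sigma)\le D(\rho\|\sigma)\le\Gamma_\sigma(\rho-\sigma)$.

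(c) If $0\preceq P\preceq I$, then $(\operatorname{tr}PH)^2\le\Gamma_\sigma(H)\operatorname{tr}P\sigma$.

(d) If $0\preceq F\preceq\kappa\sigma$, $0\preceq\omega\preceq\sigma$ and $\pm H\preceq F+\omega$, then $\Gamma_\sigma(H)\le2\kappa\operatorname{tr}F+2\operatorname{tr}\omega$.

(e) If density matrices satisfy $\rho\preceq KB$, then for every $\omega\succeq0$,
$$D(\rho\|B)\le12(K+1)\big[\Gamma_{B+\omega}(\rho-B)+2\operatorname{tr}\omega\big].$$

*Proof.* (a) Inversion reverses the matrix order, and $\operatorname{tr}(HFHG)$ is increasing in each of $F,G\succeq0$. Hence $\Gamma_{K\sigma'}\le\Gamma_\sigma$. Also $\Gamma_{K\sigma'}=\Gamma_{\sigma'}/K$.

(b) Put $\sigma_t=(1-t)\sigma+t\rho$. Taylor's formula gives $D(\rho\|\sigma)=\int_0^1(1-t)\Gamma_{\sigma_t}(\rho-\sigma)\,dt$. Apply (a) to $(1-t)\sigma\preceq\sigma_t\preceq\rho+\sigma$.

(c) Use Cauchy–Schwarz and $\sum_{j,k}|P_{jk}|^2L(\sigma_j,\sigma_k)\le\operatorname{tr}P^2\sigma\le\operatorname{tr}P\sigma$.

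(d) Let $|H|_\sigma=\|\sigma^{-1/4}H\sigma^{-1/4}\|_2$. The geometric-mean bound gives $\Gamma_\sigma(H)\le|H|_\sigma^2$. If $\pm H\preceq G$, then
$$|G|_\sigma^2-|H|_\sigma^2=\operatorname{tr}\big[\sigma^{-1/2}(G-H)\sigma^{-1/2}(G+H)\big]\ge0 .$$
Moreover $|F|_\sigma^2=\operatorname{tr}(F\sigma^{-1/2}F\sigma^{-1/2})\le\kappa\operatorname{tr}F$, and likewise $|\omega|^2_\sigma\le\operatorname{tr}\omega$. Take $G=F+\omega$.

(e) For $M=(F+G)/2$ and $H=(F-G)/2$, Taylor's formula gives $\mathrm{JS}(F,G)=\frac12\int_{-1}^1(1-|t|)\Gamma_{M+tH}(H)\,dt$. Since $(1-|t|)M\preceq M+tH\preceq2M$, part (a) yields
$$\tfrac18\Gamma_{F+G}(F-G)\le\mathrm{JS}(F,G)\le\tfrac12\Gamma_{F+G}(F-G).\tag{A1}$$
By (a), (b) and (A1), $D(\rho\|B)\le8(K+1)\mathrm{JS}(\rho,B)$. The triangle inequality gives
$$\mathrm{JS}(\rho,B)\le3\big[\mathrm{JS}(\rho,\rho+\omega)+\mathrm{JS}(\rho+\omega,B+\omega)+\mathrm{JS}(B+\omega,B)\big].$$
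The proof of (d) shows that $\Gamma_\sigma(\omega)\le\operatorname{tr}\omega$ when $\omega\preceq\sigma$. By (A1), the first and third terms are therefore each at most $\frac12\operatorname{tr}\omega$. The middle term is at most $\frac12\Gamma_{B+\omega}(\rho-B)$. □

### A.2 DUAL INEQUALITIES AND A SCALAR RECURSION

Fix a joint cell $J=J_z$, its chain (2), and $b=\mu(\cdot\mid z)$. The functional $q\mapsto\mathbf 1_{T_{k+1}}\cdot q$ vanishes on the cone $\{q\in\ker A_{T_k}:q\ge0,\ b\cdot q=0\}$. Linear-programming duality gives fixed real coefficients such that, coordinatewise,
$$\mathbf 1_{T_{k+1}}\le Cb+\sum_{C_\ell\subseteq T_k}y_{k\ell}\,a_\ell .\tag{A2}$$
Let $j=d-1$ if $d$ is finite. Otherwise choose $j\ge1$ with $T_{j+1}=T_j$. In both cases $j<d_J$. For $x\in J$, the vector $\mathbf 1_x-b$ thus annihilates $\ker A_{T_j}$, so
$$\mathbf 1_x-b=\sum_{C_\ell\subseteq T_j}y'_{x\ell}\,a_\ell .\tag{A3}$$

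We have $\nu\ge\mu/2$, so every row has $P_\nu(x_i,z_i)\ge c$. On $S$, the vectors $p^\nu_\ell$ and $c^\nu_\ell$ vanish outside $C_\ell$ and differ from their nominal values by $O(r)$. Off $S$ their entries are $O(\eta)$. Hence, if $C_\ell\subseteq T$,
$$p^\nu_\ell+c^\nu_\ell\le C(\mathbf 1_T+\eta\mathbf 1_\Omega),\qquad|a^\nu_\ell-a_\ell|\le C(r\mathbf 1_T+\eta\mathbf 1_\Omega).\tag{A4}$$
Put $M_k=\rho[\mathbf 1_{T_k}]$, $\Sigma=\rho[\mathbf 1_\Omega]$ and $B=\rho[b]$. From $\delta_\nu\le u$, (A4) and Lemma A.1(a,b),
$$\Gamma_{M_k+\eta\Sigma}(\rho[a^\nu_\ell])\le Cu\qquad(C_\ell\subseteq T_k).\tag{A5}$$
The floor gives $B\succeq\tau\rho[\nu]$, and therefore
$$\tau M_0\preceq CB.\tag{A6}$$

Take any $0\preceq P\preceq I$, and write $m_k=\operatorname{tr}PM_k$ and $\bar b=\operatorname{tr}PB$. Pair (A2) with the nonnegative function $x\mapsto\operatorname{tr}P\rho_x$. Replace $a_\ell$ by $a_\ell^\nu$ using (A4). By (A5) and Lemma A.1(c), each new row contributes at most $C\sqrt{u(m_k+\eta)}$. Thus
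$$m_{k+1}\le C\big(\bar b+\sqrt{um_k}+rm_k+u+\eta\big),\tag{A7}$$
with $C$ independent of $P$. Since $m_0\le|S|$ and the chain decreases,
$$m_k\le m_1\le C(\bar b+\sqrt u+r)\qquad(k\ge1).\tag{A8}$$

### A.3 SOLVING THE RECURSION

Set $\lambda=\Phi_d/u$ if $d\in\{1,\infty\}$, and $\lambda=(\Phi_d+\Psi_d)/u$ otherwise. Then $\lambda\ge1$. Write
$$\Theta=\Phi_d+\Psi_d+r^2+\eta,\qquad V=\bar b+\Theta .$$
We have $\lambda u\le\Theta$, and (A8) gives $rm_k\le CV$ for $k\ge1$. We claim that
$$m_j\le C\lambda V.\tag{A9}$$

If $d=\infty$, then $m_j=m_{j+1}\le C(V+\sqrt{um_j})$, which implies (A9).

For finite $d$, put $n_k=2^{d-k}$. The definition of $\lambda$ gives
$$\lambda^{n_0-1}(\lambda u+\tau)\ge1,\qquad\text{and, if }d\ge2,\quad\lambda^{n_1-1}(\lambda u+\tau)\ge r .$$
By (A6) and $m_0\le|S|$, we have $(\lambda u+\tau)m_0\le CV$. Hence $m_0\le C\lambda^{n_0-1}V$, and $rm_0\le C\lambda^{n_1-1}V$ if $d\ge2$.

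Suppose $m_k\le C\lambda^{n_k-1}V$ for some $k\le d-2$. Since $u\le V/\lambda$,
$$\sqrt{um_k}\le C\lambda^{n_k/2-1}V=C\lambda^{n_{k+1}-1}V .$$
The other terms of (A7) obey the same bound, so $m_{k+1}\le C\lambda^{n_{k+1}-1}V$. As $n_{d-1}=2$, induction proves (A9).

### A.4 RETURN TO RELATIVE ENTROPY

Suppose a Hermitian matrix $G$ satisfies $\operatorname{tr}PG\le w$ for all $0\preceq P\preceq I$. Then its positive part has trace at most $w$ and dominates $G$. Applying this to (A9) gives $\omega_1\succeq0$ with
$$M_j\preceq C\lambda(B+\omega_1),\qquad\operatorname{tr}\omega_1\le\Theta.\tag{A10}$$
We also need $F,\omega_2\succeq0$ and $\kappa\ge0$ such that
$$rM_j\preceq C(F+\omega_2),\qquad F\preceq\kappa B,\qquad\kappa\operatorname{tr}F+\operatorname{tr}\omega_2\le C\Theta.\tag{A11}$$
There are three cases.

- If $2\le d\le\infty$, then (A8) gives $M_j\preceq C(B+\omega')$ with $\omega'\succeq0$ and $\operatorname{tr}\omega'\le\sqrt u+r$. Take $F=rB$, $\kappa=r$ and $\omega_2=r\omega'$.
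- If $d=1$ and $\tau\le r$, take $F=0$ and $\omega_2=rM_0$.
- If $d=1$ and $\tau>r$, take $F=rM_0$ and $\omega_2=0$. By (A6), $\kappa=Cr/\tau$ is admissible.

Let $\omega=\omega_1+\omega_2+\eta\Sigma$ and $\sigma=B+\omega$, so that $\operatorname{tr}\omega\le C\Theta$. By (A3), (A4) and (A11), each $x\in J$ satisfies
$$\rho_x-B=\sum_{C_\ell\subseteq T_j}y'_{x\ell}\,\rho[a_\ell^\nu]+H,\qquad\pm H\preceq C(F+\omega).$$
Equation (A10) gives $M_j+\eta\Sigma\preceq C\lambda\sigma$. Hence $\Gamma_\sigma(\rho[a^\nu_\ell])\le C\lambda u$ by (A5) and Lemma A.1(a). Part (d) gives $\Gamma_\sigma(H)\le C\Theta$. Since $\sqrt{\Gamma_\sigma}$ is a norm, $\Gamma_\sigma(\rho_x-B)\le C\Theta$. Part (e), with $K=1/b_x$, now gives
$$D(\rho_x\|B_z)\le C\Theta\qquad(x\in J_z),\quad\text{where }B_z=\rho[\mu(\cdot\mid z)].\tag{A12}$$

### A.5 THE COST OF NEW ATOMS

The mean of an ensemble minimizes average relative entropy in the second argument. Thus
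$$\Delta_\nu\le\sum_{x,z}\nu_xW(z\mid x)D(\rho_x\|\sigma_z)$$
for any states $\sigma_z$. Choose $\sigma_z=(1-\eta)B_z+\eta\Sigma/|\Omega|$ when $J_z\ne\emptyset$, and $\sigma_z=\Sigma/|\Omega|$ otherwise. By operator monotonicity of the logarithm, $D(\rho_x\|\sigma_z)$ is at most

- $D(\rho_x\|B_z)+2\eta$ if $x\in J_z$;
- $\log(|\Omega|/\eta)$ if $x\notin S$ and $J_z\ne\emptyset$;
- $\log|\Omega|$ if $J_z=\emptyset$.

The last two cases have total probability at most $\eta$, and the second occurs only at holes. Together with (A12), this proves Theorem 2. □

## B BINARY WITNESSES AT THE NOMINAL SOURCE

For $h\ge0$, let $Q_\nu(h)=\sum_\ell(a^\nu_\ell\cdot h)^2/(c^\nu_\ell\cdot h)$, with $0/0=0$. Write $\operatorname{osc}_Jh=\max_Jh-\min_Jh$.

**Lemma B.1.** Let $\nu\ge\mu/2$ be a law on $S$, let $h:S\to[0,1]$ be nonconstant on a joint cell $J$, and let $0\le s\le1$. The task $P(Y=1\mid x)=s(h_x+2\tau)/4$ has floor $\tau$ and satisfies
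$$\delta_\nu\le sQ_\nu(h),\qquad\Delta_\nu\ge cs\,\frac{(\operatorname{osc}_Jh)^2}{\max_Jh+\tau}.$$

*Proof.* Label one meets the floor because $2\tau\ge\tau(1+2\tau)$. Label zero has posterior at least $1/2$. For Bernoulli parameters $p,q\le1/2$, Lemma A.1(b) gives
$$\frac{(p-q)^2}{2(p+q)}\le D(p\|q)\le\frac{2(p-q)^2}q.$$
Insert these bounds in (1). For the lower bound, some value of $h$ on $J$ differs from its conditional mean by at least half the oscillation. □

If $d=0$, shift and scale an offending function in $\ker A_S$ into $[0,1]$ and take $s=1$. If $d=\infty$, let $h$ indicate one atom of a nonsingleton joint cell and take $s=cu$. This gives $\delta_\mu\le u$ and $\Delta_\mu\ge cu$.

Now let $1\le d<\infty$ and $u>0$, and fix $J$ with $d_J=d$. We use the monomial construction of SR, which also works for overlapping cells. For $k<d$, summing witnesses from (2) gives $q_k\in\ker A_{T_k}$ that is positive exactly on $T_k\setminus T_{k+1}$. Choose $q_d\in\ker A_{T_d}$ nonconstant on $J$. After a shift of $q_d$ on $T_d$ and a rescaling, all these functions take values in $[0,1]$. Their supports are disjoint.

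With $n_k=2^{d-k}$, $j\in\{0,1\}$ and $0<t\le1$, put $h_j=\sum_{k=j}^dt^{n_j-n_k}q_k$. Then
$$h_j|_J=t^{n_j-1}q_d|_J,\qquad\frac{(a_\ell\cdot h_j)^2}{c_\ell\cdot h_j}\le Ct^{n_j}\quad(C_\ell\subseteq T_j).\tag{B1}$$
To check the inequality, let $k\le d$ be the largest index with $C_\ell\subseteq T_k$. Earlier terms vanish on $C_\ell$, and $a_\ell\cdot q_k=0$. If $k=d$, the numerator is zero. Otherwise $c_\ell\cdot q_k>0$. The denominator is then at least $ct^{n_j-n_k}$, while $|a_\ell\cdot h_j|\le Ct^{n_j-n_k/2}$.

Take $t=\max\{u^{1/n_0},\tau^{1/(n_0-1)}\}$, so that $u/t=\Phi_d(u,\tau)$ and $\tau\le t^{n_0-1}$. Apply Lemma B.1 to $h_0$ with $s=cu/t^{n_0}$. For small $c$, it gives $\delta_\mu\le u$ and
$$\Delta_\mu\ge c'st^{n_0-1}\ge c''\Phi_d(u,\tau).$$

## C SOURCE-ERROR WITNESSES FOR EVERY SYSTEM

In both constructions $Y$ is independent of each $X_i$, so $\delta_\nu=0$. Both have floor $1/2$, and hence every smaller floor, and both satisfy $\mathrm{TV}(\nu,\mu)\le e$.

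### C.1 SYSTEMS WITH A HOLE

Let $\pi$ be the product of the marginals of $\mu$. Define
$$\nu=(1-e)\mu+e\pi,\qquad P(X=x,Y=1)=\tfrac e2(\nu_x+\pi_x).$$
The laws $\nu$ and $\pi$ have the same marginals. Hence $P(Y=1)=e$ and $Y$ is independent of each view. Since $e\pi\le\nu$, all posteriors lie in $[e/2,(1+e)/2]$, which gives the floor.

Let $x\in\Omega_z$ be a hole, with $J_z\ne\emptyset$. Its posterior is $(1+e)/2$, whereas $P(Y=1\mid z)\le e/P_\nu(z)\le Ce$. The Bernoulli bound $D(p\|q)\ge p\log(1/q)-\log2$ gives, for small $e$,
$$\Delta_\nu\ge e\,\pi_xW(z\mid x)\Big[\tfrac12\log\frac1{Ce}-\log2\Big]\ge c\,e\log(1/e).$$

### C.2 SYSTEMS WITHOUT A HOLE

Assume $d\ge1$ and that there is no hole. Let $J=J_z$ have at least two atoms. Then $J=\Omega_z$, so for some view $i$ the set $G=\{x_i:W_i(z_i\mid x_i)>0\}$ contains distinct letters $\alpha,\alpha'$. Write points of $\Omega$ as $(x_i,y)$, where $y$ lists the other views. Fix $y$ with $G\times\{y\}\subseteq J$. For $y'\ne y$, set
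$$\xi=\mathbf 1_{(\alpha,y)}-\mathbf 1_{(\alpha',y)}-\mathbf 1_{(\alpha,y')}+\mathbf 1_{(\alpha',y')}.$$
Every single-view marginal of $\xi$ is zero. Choose an output $z'$ with $z'_i=z_i$ and $G\times\{y'\}\subseteq\Omega_{z'}$.

Suppose $S$ meets $G\times\{y'\}$. Since there is no hole, $S$ contains that whole set. Then $\xi/\mu$ lies in $\ker A_S$ and is nonconstant on $J$, contradicting $d\ge1$.

It follows that $J=G\times\{y\}$ is the whole coarse cell of $z_i$, and that its fine cells in view $i$ are singletons. Every set containing $J$ retains the corresponding rows, which force constancy on $J$. Thus $d_J=\infty$. Singleton joint cells also have infinite depth, so $d=\infty$. This proves the last assertion of Theorem 1.

For the witness, fix any $y'\ne y$ and put
$$\nu=(1-e)\mu+\tfrac e2\big(\mathbf 1_{(\alpha,y')}+\mathbf 1_{(\alpha',y')}\big),\qquad P(X=x,Y=1)=\tfrac12\nu_x+\tfrac e8\xi_x .$$
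The label is uniform and independent of each view. For small $e$, all posteriors lie in $[1/4,3/4]$. The two new atoms have posteriors $1/4$ and $3/4$, and each produces $z'$ with a fixed positive probability. Pinsker's inequality gives $\Delta_\nu\ge ce$.

The supremum in (3) is at least the larger of the bounds from Appendices B and C, hence at least half their sum. This completes Theorem 1. □

## D SHARPNESS OF THE HELLINGER MODULUS FOR TWO VIEWS

Let $v=2$ and $1\le d<\infty$, and keep $J$, $q_k$ and $h_1$ from Appendix B. Fine cells are indexed by view, so every atom lies in exactly two of them.

Let $\bar q_D$ be the $\mu$-mean of $q_0$ on the fine cell $D$. Since $q_0\in\ker A_S$, we have $\bar q_{D_\ell}=c_\ell\cdot q_0$. The fine cells that make up one coarse cell therefore share a value of $\bar q$. Call $D$ **inner** if $\bar q_D=0$, and **outer** otherwise. The set $T_1$ retains a row exactly when its fine cell is inner. An atom is **mixed** if it has one cell of each type. The function $q_0$ vanishes at every atom that has an inner cell.

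We specify weights $w=\mu+O(r)$ and masses $\psi$ on $S$, and set $\nu=w/w(S)$ and $h=\psi/w$. The $\nu$-mean of $h$ on $D$ is $\psi(D)/w(D)$, and coarse means are averages of fine means. Since $\mathsf H^2(\nu,\mu)=O(r^2)$, we may take $r=c\sqrt\varepsilon$. Replacing $\sqrt\varepsilon$ by $r$ changes $\Psi_d$ by a bounded factor. It thus suffices to prove $R^{\rm H}_\tau(u,\varepsilon)\ge c\Psi_d(u,\tau,r)$.

### D.1 DEPTH AT LEAST TWO

Assume $u>0$, and put
$$t=\max\{(u/r)^{1/n_1},(\tau/r)^{1/(n_1-1)}\},\qquad\text{so that }\Psi_d=u/t .$$
If $t>1$, then $\Psi_d\le u$. If $t^{n_1}<r^2$, then $\Psi_d\le rt^{n_1-1}\le rt^{n_1/2}\le r^2$. The lower bound in (5) covers both cases. We may therefore assume $r^2\le t^{n_1}\le1$.

Every atom of $J$ has an inner cell. Otherwise its indicator would lie in $\ker A_{T_1}$, giving $d_J\le1$. Let $g=h_1$ on atoms with an inner cell, and $g=0$ elsewhere. Set
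$$\psi_x=\mu_x\big(q_0(x)+rg_x\big),\qquad w_x=\begin{cases}\mu_x+\psi_x/\bar q_{D'},&x\text{ mixed, with outer cell }D',\\ \mu_x,&\text{otherwise.}\end{cases}$$
Then $0\le h\le1$. For each outer cell $D'$,
$$\psi(D')=\bar q_{D'}\,\mu(D')+\sum_{x\in D'\text{ mixed}}\psi_x=\bar q_{D'}\,w(D').\tag{D1}$$
So $a^\nu_\ell\cdot h=0$ for every row not retained by $T_1$.

On a retained coarse cell, $\psi=r\mu h_1$ and $w=\mu(1+O(r))$. Using $p_\ell\le Cc_\ell$, we obtain
$$c_\ell^\nu\cdot h=r(1+O(r))\,c_\ell\cdot h_1,\qquad a^\nu_\ell\cdot h=r\,a_\ell\cdot h_1+O(r^2)\,c_\ell\cdot h_1 .$$
By (B1), $Q_\nu(h)\le C(rt^{n_1}+r^3)\le Crt^{n_1}$. On $J$ we have $h=rt^{n_1-1}q_d\,(1+O(r))$, and $\tau\le rt^{n_1-1}$. Lemma B.1 with $s=cu/(rt^{n_1})$ gives $\delta_\nu\le u$ and $\Delta_\nu\ge c'u/t$, as required.

### D.2 DEPTH ONE

We construct $\nu$ and $h$ with
$$a_\ell^\nu\cdot h=0\ \text{ for all }\ell,\qquad h=q_0+O(r),\qquad\operatorname{osc}_Jh\ge cr.\tag{D2}$$
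Lemma B.1, applied to $(h+Cr)/2$ with $s=1$, then gives $\delta_\nu=0$ and $\Delta_\nu\ge cr^2/(r+\tau)\ge c'\Psi_1$.

All atoms of $J$ have the same pair $(\alpha_1,\alpha_2)$ of values of $\bar q$ on their two fine cells. Start from $w=\mu$ and $\psi=\mu q_0$, and distinguish three cases.

*Case 1: $\alpha_1=\alpha_2>0$.* At one atom $x\in J$, add $r$ to $w_x$ and $\alpha_1r$ to $\psi_x$. No fine mean changes, and (D2) holds.

*Case 2: $\alpha_1\alpha_2=0$.* For an inner cell $D$, let $\zeta_D$ be the $\mu$-mean of $q_1$ on $D$. These values agree within each retained coarse cell. At atoms with two inner cells, set $\psi_x=r\mu_xq_1(x)$. At a mixed atom with inner cell $D$ and outer cell $D'$, set
$$\psi_x=\frac{r\mu_xq_1(x)}{1-r\zeta_D/\bar q_{D'}},\qquad w_x=\mu_x+\psi_x/\bar q_{D'} .$$
Equation (D1) still holds. Every atom of an inner cell $D$ satisfies $\psi_x-r\zeta_Dw_x=r\mu_x(q_1(x)-\zeta_D)$. Summing shows that the new mean on $D$ is $r\zeta_D$. Hence all rows vanish. Every atom of $J$ has an inner cell, so $h=rq_1+O(r^2)$ on $J$. This gives (D2).

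*Case 3: $\alpha_1,\alpha_2$ are positive and distinct.* Let $D_i(x)$ be the fine cell of $x$ in view $i$, and define the residual $R_i(x)=\psi_x-\bar q_{D_i(x)}w_x$. The mean on $D$ equals $\bar q_D$ exactly when the residuals of that view sum to zero over $D$. This holds initially.

Call $x$ **level** if $\bar q_{D_1(x)}=\bar q_{D_2(x)}$. At a level atom the two residuals are equal. At any other atom, the map $(\psi_x,w_x)\mapsto(R_1(x),R_2(x))$ is invertible, so one residual can be changed while the other stays fixed.

Form the bipartite graph whose vertices are the fine cells and whose edges are the level atoms. Fix $x_0\in J$, and let $\mathcal K$ be the component of $D_1(x_0)$. All its cells have $\bar q=\alpha_1$. Add the initial residual equations of its first-view cells and subtract those of its second-view cells. The level atoms cancel. Atoms of $J$ enter only through the first view, each contributing $-\alpha_1\mu_x<0$, and $x_0$ does enter. Therefore some cell $D^*$ of $\mathcal K$ contains a nonlevel atom $x_1\notin J$.

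Raise $R_1(x_0)$ alone by $r$. Along a simple path from $D_1(x_0)$ to $D^*$, change $\psi$ on successive edges by $-r,+r,\dots$. Cancel the remaining imbalance in $D^*$ by changing only the corresponding residual of $x_1$. All fine means are preserved, and all changes are $O(r)$. Within $J$ only $x_0$ has changed, and now $\psi_{x_0}=\alpha_2r/(\alpha_2-\alpha_1)\neq0$. This proves (D2) and completes Theorem 3. □

## E A FIVE-VIEW SYSTEM WITH STABLE EXACTNESS

Take atoms $a,b,c_1,c_2,c_3,c_4$ with masses $(1,1,1,1,2,2)/8$. The first view has fine cells $\{a,b\},\{c_1\},\dots,\{c_4\}$, and its encoder merges the last four. For each $(j,k)\in\{(1,2),(2,1),(3,4),(4,3)\}$, add a view with three fine cells: $\{a,c_j\}$, $\{b,c_k\}$ and the remaining pair. Its encoder merges the first two. The joint cells are $\{a,b\}$, $\{c_1,c_2\}$ and $\{c_3,c_4\}$.

Suppose $\mathsf H^2(\nu,\mu)\le\varepsilon$ and $\delta_\nu=0$, with positive definite states as in Appendix A. Write $\approx$ for equality up to $O(\varepsilon)$ in trace norm. The mass outside $S$ is at most $\varepsilon$, so the equations $\rho[a^\nu_\ell]=0$ still hold in this sense after we delete that mass.

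The first view gives $\rho_{c_j}\approx\rho_{c_1}$ for all $j$. Put $G=\rho_a-\rho_{c_1}$ and $G'=\rho_b-\rho_{c_1}$. View $(j,k)$ gives
$$(1+\nu_{c_k}/\nu_b)\,G\approx(1+\nu_{c_j}/\nu_a)\,G'.$$
Adding the equation for $(k,j)$ yields
$$2(G-G')+(\nu_{c_j}+\nu_{c_k})\,(G/\nu_b-G'/\nu_a)\approx0 .$$
The coefficient $\nu_{c_j}+\nu_{c_k}$ is near $1/4$ for one pair and near $1/2$ for the other. Eliminating the second term gives $G\approx G'$.

Thus $\|\rho_x-B_z\|_1=O(\varepsilon)$ for $x\in J_z$. Lemma A.1(d,e), with $F=0$ and $\omega=|\rho_x-B_z|$, gives $D(\rho_x\|B_z)=O(\varepsilon)$. The argument of A.5 then gives $\Delta_\nu=O(\varepsilon\log(1/\varepsilon))$.

At $\nu=\mu$, the same elimination for scalar functions shows that $d\ge1$. The indicator of $\{c_1,\dots,c_4\}$ lies in $\ker A_S$. For $J=\{a,b\}$ we therefore have $T_1=J$, which retains no nonzero row. Hence $d=1$. Theorem 1 supplies a hole, and (5) gives the matching lower bound. This proves Proposition 4. □

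## F PROOF OF THE CERTIFICATE RATES

Let $\hat\nu$ be the empirical law, and put $\varepsilon_n=|\Omega|/(\beta n)$. Define
$$U_n=\sup\{F_\tau(\nu'):\mathsf H^2(\nu',\hat\nu)\le\varepsilon_n\}.$$
Under any source $\nu$,
$$\mathbb E\,\mathsf H^2(\hat\nu,\nu)\le\sum_{\nu_x>0}\frac{\mathbb E(\hat\nu_x-\nu_x)^2}{\nu_x}\le\frac{|\Omega|}n .$$
By Markov's inequality, the ball contains the true source with probability at least $1-\beta$. Hence $U_n$ is valid. When the source is $\mu$, the triangle inequality for $\mathsf H$ gives $U_n\le R^{\rm H}_\tau(0,4\varepsilon_n)$ on the same event.

Now let $U_n$ be any valid certificate. Choose $\nu$ with $\mathsf H^2(\nu,\mu)\le\beta^2/n$ and $F_\tau(\nu)\ge\frac12R^{\rm H}_\tau(0,\beta^2/n)$. Then
$$\mathrm{TV}(\nu^{\otimes n},\mu^{\otimes n})\le\sqrt{n\,\mathsf H^2(\nu,\mu)}\le\beta .$$
Validity at $\nu$ therefore implies $P_\mu\{U_n\ge F_\tau(\nu)\}\ge1-2\beta$.

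In each row of the table, Theorem 3 shows that both moduli have order $\gamma_n$. All its lower witnesses are classical, so the proof also applies when the suprema are restricted to classical tasks. This proves Theorem 5. □
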